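# The Last-Step Minimax Algorithm for Regression: Points Fail, Ellipsoids Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Last-step Minimax Algorithm has logarithmic regret for linear regression and for density estimation with a one-dimensional exponential family. We study their common generalization, regression with an exponential family. For logistic regression the algorithm fails. With a fixed quadratic regularizer its regret over $T$ trials is $\Omega(T/\ln^2T)$ in dimension $O(\ln T)$, and no convex regularizer achieves $o(\sqrt T)$ against weight vectors of norm $O(\ln T)$. Nevertheless, one step of lookahead is enough. If the off-line problem chooses an ellipsoid of weight vectors instead of a single one, the same rule has regret $O(d\ln T\ln(UT))$ against the ball of radius $U$ in $\mathbf R^d$. For logistic regression this gives a deterministic polynomial-time algorithm whose regret is logarithmic in $U$.

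## 1 Introduction

Fix a one-dimensional exponential family and an interval $[A,B]$, and let a learner and an adversary play for $T$ trials. In trial $t$ the adversary shows a vector $x_t\in\mathbf R^d$ with $\|x_t\|\le1$, and the learner answers with a natural parameter $\theta_t$. The adversary then reveals a label $y_t\in[A,B]$, and the learner pays the negative log-likelihood $L(y_t,\theta_t)$. The *regret* against a weight vector $u$ is

$$R_T(u)=\sum_{t=1}^TL(y_t,\theta_t)-\sum_{t=1}^TL(y_t,u\cdot x_t).$$

Let $\Phi_t(y)$ be the regularized loss of the best weight vector on the first $t$ examples, supposing that $y_t=y$. The *Last-step Minimax Algorithm* predicts with

$$\theta_t=\operatorname*{argmin}_\theta\max_{y\in[A,B]}\big(L(y,\theta)-\Phi_t(y)\big).\tag{1}$$

Two cases are well understood. For the Gaussian family, Forster [5] proved regret $O(d\ln T)$. For density estimation, where $d=1$ and $x_t=1$, Takimoto and Warmuth [16] proved regret $M\ln T+O(1)$ for the Bernoulli and for all sufficiently smooth families. Here

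$$M=\sup_{A<\mu<B}\frac{F''(\mu)(\mu-A)(B-\mu)}2$$

and $F$ is the dual of the cumulant function.

We first show that these two results have no common extension. For the Bernoulli family (logistic regression) with a fixed quadratic regularizer, the regret of (1) is

$$\Omega\big((T/\ln^2T)^{(d-2)/(d+2)}\big)$$

for every $d\ge3$, even against $u=0$. When $d$ and the radius $U$ of the comparison ball are of order $\ln T$, every convex regularizer has regret $\Omega(\sqrt T)$. The minimax regret of that game is $O(\ln^2T)$.

One could respond by looking more steps ahead, an extension proposed in [16]. We ask a different question: *is one step enough if it is played against another off-line problem, which is still a small convex program?*

The answer is yes. Let the off-line problem choose an ellipsoid. On each example the ellipsoid pays the average loss over the interval of predictions it contains, and it is rewarded for its log-volume. With this $\Phi_t$, rule (1) satisfies

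$$R_T(u)=O\big(Md\ln T\ln(UT)\big)+O(1)\qquad(\|u\|\le U).$$

Apart from the additive constant, the family enters only through the same number $M$ as in density estimation. For logistic regression, with $D=d\ln(UT)$, we obtain

$$R_T(u)=O\big(\min\{D\ln T,\ D+U\sqrt D\}\big)\tag{2}$$

with a deterministic algorithm using $T^2\,\mathrm{poly}(d,\ln(UT))$ operations in total. We have not optimized the constants.

### Open Problems

1. Is there a convex off-line problem of polynomial size for which (1) has regret $O(D)$ for all $U$?
2. Can (2) be attained with a cost per trial that is polylogarithmic in $T$?
3. What is the exact exponent of $T$ for the original algorithm in a fixed dimension?

### Earlier Regret Bounds for Logistic Regression

Learners that fix a weight vector before seeing $x_t$ cannot have regret logarithmic in $T$ and polynomial in $U$ [8]. Bayesian mixtures attain $O(D)$ [11, 6]. Their polynomial-time implementations rely on random sampling, and the best published running time known to us is $\tilde O(U^3T^5)$ [4]. The deterministic algorithms of [9, 1] are much faster than ours, but their regret bounds are of order $UD$.

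Bound (2) is never of larger order than $UD$, and it is logarithmic in $U$. It matches the Bayesian bound when $U\le\sqrt D$ and is within a factor $\ln T$ of it otherwise. We know of no earlier deterministic polynomial-time algorithm with regret $\mathrm{poly}(d,\ln(UT))$.

For the Bernoulli family, (1) is also called sequential normalized maximum likelihood; see [12, 2] for the theory without feature vectors. With a quadratic regularizer it is the predictor of Mourtada and Gaïffas [14], who proved excess risk $O((d+U^2)/n)$ from $n$ independent examples. Our lower bound shows that their guarantee has no counterpart for individual sequences. Failures of the last-step heuristic for linear losses appear in [13].

Several of our tools have precedents. Playing a one-step game against a surrogate value is the relaxation method of [15]. Our off-line problem resembles Gaussian variational inference [3], and a log-determinant term is used for portfolio selection in [10]. Lemma 4 is modelled on the method of inscribed ellipsoids [17]. Steering a regularized leader through many locations was used for a portfolio lower bound in [19].

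## 2 On-line Regression with an Exponential Family

Let $G$ be the cumulant function of the family and $F(\mu)=\sup_\theta(\mu\theta-G(\theta))$ its dual. We assume that $G$ is finite on $\mathbf R$, that $(A,B)$ lies in the range of $G'$, and that $M<\infty$. The last condition makes $F$ finite on $[A,B]$. Terms depending only on the label do not affect the regret, so we take

$$L(y,\theta)=G(\theta)-y\theta+F(y)\ \ge0 .$$

Put $\theta_A=F'(A)$ and $\theta_B=F'(B)$. These may be infinite, in which case losses are defined by limits. We have $L(A,\theta_A)=L(B,\theta_B)=0$. Clipping $\theta$ to $[\theta_A,\theta_B]$ increases neither $L(A,\theta)$ nor $L(B,\theta)$.

Let $\eta=1/(2M)$. The next lemma is the classical criterion for mixability [18, 7] in our notation.

**Lemma 1.** *Let $S$ be the set of $(p,q)\in[0,1]^2$ such that $p\le e^{-\eta L(A,\theta)}$ and $q\le e^{-\eta L(B,\theta)}$ for some $\theta\in[-\infty,\infty]$. Then $S$ is convex and contains $(1,0)$ and $(0,1)$. If $p,q>0$, the corresponding $\theta$ is finite.*

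*Proof.* By clipping, $S$ is the region below and to the left of the curve $p=e^{-\eta L(A,\theta)}$, $q=e^{-\eta L(B,\theta)}$, where $\theta=F'(\mu)$ and $A\le\mu\le B$. Along the curve $p$ decreases in $\mu$, and

$$-\frac{dq}{dp}=\frac{(B-\mu)q}{(\mu-A)p},\qquad
\frac{d}{d\mu}\ln\Big(-\frac{dq}{dp}\Big)=(B-A)\Big(\eta F''(\mu)-\frac1{(\mu-A)(B-\mu)}\Big)\le0 .$$

So $q$ is a concave decreasing function of $p$. The ends of the curve have $p=1$ and $q=1$ respectively. At an infinite $\theta$ one of the two losses is infinite. ∎

## 3 The Last-step Minimax Algorithm

### 3.1 Two off-line problems

A *regularizer* is a closed convex function $\Gamma:\mathbf R^d\to[0,\infty]$ with bounded sublevel sets and minimum $0$. The usual off-line problem is

$$\Phi_t=\min_w\Psi_t(w),\qquad \Psi_t(w)=\Gamma(w)+\sum_{s=1}^tL(y_s,w\cdot x_s).$$

We call (1) with this choice the *point algorithm*. Examples are $\Gamma(w)=\lambda\|w\|^2/2$, and the indicator of a ball, which restricts the parameter space.

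Now let $C$ be symmetric positive definite. Taking inner products with $x$ maps the ellipsoid $\{w+Cv:\|v\|\le1\}$ onto the interval with center $w\cdot x$ and radius $\|Cx\|$. Throughout, $\zeta$ is uniform on $[-1,1]$. For parameters $\lambda,c>0$ define

$$J_t(w,C)=\sum_{s=1}^t\mathbf E\,L\big(y_s,\ w\cdot x_s+\|Cx_s\|\zeta\big)+\frac\lambda2\Big(\|w\|^2+\frac{\|C\|_F^2}3\Big)-c\ln\det C,\tag{3}$$

where $\|\cdot\|_F$ is the Frobenius norm. We call (1) with $\Phi_t=\min J_t$ the *ellipsoid algorithm*.

For a convex function $\varphi$, write

$$H_\varphi(a,r)=\mathbf E\,\varphi(a+r\zeta).$$

This function is jointly convex and even in $r$, so it is nondecreasing in $r\ge0$. Hence $J_t$ is convex. Its minimum is attained, because $L\ge0$ and the remaining terms have compact sublevel sets.

### 3.2 The prediction

For both problems, $\psi_t(y)=F(y)-\Phi_t(y)$ is a maximum of affine functions of $y$. Thus the expression $G(\theta)-y\theta+\psi_t(y)$ in (1) is largest at $y=A$ or $y=B$. These two branches cross at

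$$\frac{\psi_t(B)-\psi_t(A)}{B-A}.\tag{4}$$

To the right of the crossing the branch $y=A$ is larger, and its minimum is at $\theta_A$. To the left the branch $y=B$ is larger, and its minimum is at $\theta_B$. Therefore $\theta_t$ is (4) clipped to $[\theta_A,\theta_B]$. This extends the closed form of [16], and it takes two convex minimizations per trial.

### 3.3 Decomposing the regret

Define

$$\delta_t=\min_\theta\max_{y\in\{A,B\}}\big(L(y,\theta)-\Phi_t(y)+\Phi_{t-1}\big).$$

Summing over the trials gives

$$\sum_{t=1}^TL(y_t,\theta_t)\le\Phi_T-\Phi_0+\sum_{t=1}^T\delta_t .\tag{5}$$

Equality holds if all labels lie in $\{A,B\}$ and no clipping occurs.

This explains why points suffice for linear regression. Take $\Gamma(w)=\lambda\|w\|^2/2$ and $\nu=\inf G''$, and let $\bar\psi_t$ be the chord of $\psi_t$ over $[A,B]$. The minimax theorem and the inequality $\Phi_t(\mu)\ge\Phi_{t-1}$ give

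$$\delta_t=\max_{\mu\in[A,B]}\big(\bar\psi_t(\mu)-F(\mu)+\Phi_{t-1}\big)\le\max_{[A,B]}(\bar\psi_t-\psi_t).$$

Moreover $\psi_t''=x_t^\top(\nabla^2\Psi_t)^{-1}x_t$, with the Hessian taken at the minimizer. Hence

$$\delta_t\le\frac{(B-A)^2}8\,x_t^\top\Big(\lambda I+\nu\sum_{s\le t}x_sx_s^\top\Big)^{-1}x_t .$$

If $\nu>0$, these terms sum to $O(d\ln T)$ as in [5]. For the Bernoulli family $\nu=0$, and we only get $R_T(0)\le T/(8\lambda)$. The next section shows that this weak bound is nearly tight.

## 4 Regression with a Bernoulli: Points Fail

Here $G(\theta)=\ln(1+e^\theta)$, $[A,B]=[0,1]$ and $M=1/2$. The adversary will use only the labels $0$ and $1$.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that the point algorithm has the following properties for all $T\ge4$.*

*(a) If $d\ge3$ and $\Gamma(w)=\lambda\|w\|^2/2$, then on some sequence*

$$R_T(0)\ge\kappa\Big(\frac T{\max\{1,\lambda\}\ln^2T}\Big)^{\frac{d-2}{d+2}}-1 .$$

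*(b) If $d\ge2+\log_2T$, $U\ge400\ln T$, and $\Gamma$ is the indicator of the ball of radius $U$, then $R_T(0)\ge\kappa T/\ln T-1$ on some sequence.*

*(c) Let $d$ and $U$ be as in (b), and let $\Gamma$ be any regularizer, possibly depending on $T$, $d$ and $U$. Then $R_T(u)\ge\kappa\sqrt T-1$ for some sequence and some $u$ with $\|u\|\le U$.*

For $d\ge\ln T$, replacing the exponent in (a) by $1$ costs at most a factor $e^4$ in $\kappa$.

We identify an example $(x,y)$ with $z=(2y-1)x$. Its loss at $w$ is $\ell(z\cdot w)$, where $\ell(m)=\ln(1+e^{-m})$, and we call $z\cdot w$ its *margin*. No clipping occurs, so (5) is an equality with

$$\delta_t=\ln\big(e^{\Phi_{t-1}-\Phi_t(0)}+e^{\Phi_{t-1}-\Phi_t(1)}\big).$$

Let $w$ minimize $\Psi_{t-1}$. Using $w$ as a candidate for both labels shows that $\delta_t\ge0$. Thus the algorithm never recovers an earlier charge.

Suppose also that $x_t\cdot w=0$. Using the candidates $w\pm v$ and the AM–GM inequality, we get

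$$\delta_t\ge\ln2-\ell(x_t\cdot v)-\tfrac12\mathcal D_v\Psi_{t-1}(w),\tag{6}$$

where $\mathcal D_v\Psi(w)=\Psi(w+v)+\Psi(w-v)-2\Psi(w)$. The adversary will collect (6) at many locations, at each of which the earlier examples contribute almost no curvature in the direction $v$.

**Lemma 2.** *Let $d\ge3$, $T\ge4$ and $P\ge12\ln T$, and let $\Lambda\ge3$ be an integer. If $\Gamma$ is finite and $\Lambda$-Lipschitz on the ball of radius $2P$, then on some sequence*

$$R_T(0)\ge\frac1{192}\min\Big\{\Big(\frac P{12\ln T}\Big)^{(d-2)/2},\ \Big\lfloor\frac T{600P\Lambda}\Big\rfloor\Big\}.$$

*Proof.* **Sites.** Let $\mathcal A$ be a maximal subset of the ball of radius $1/2$ in $\mathbf R^{d-2}$ with pairwise distances at least $\sqrt{3\ln T/P}$. Comparing volumes gives $|\mathcal A|\ge(P/(12\ln T))^{(d-2)/2}$. For $a\in\mathcal A$ define a *site* and a *probe* by

$$w_a=(P,\ Pa,\ P\|a\|^2+\tau_a),\qquad x_a=\tfrac12\big(\|a\|^2-\tau_a/P,\ -2a,\ 1\big),$$

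where $\tau_a\in[0,1]$ is chosen below. Write $w_a=(P,\bar w_a)$. Then $\|\bar w_a\|\le P$, $\|x_a\|\le1$, and

$$x_a\cdot w_b=\tfrac12\big(P\|a-b\|^2+\tau_b-\tau_a\big).$$

This is $0$ if $a=b$ and at least $\ln T$ otherwise.

Let $s=1/(24\Lambda)$ and $v=(0,\dots,0,s)$. The function $\omega(\tau)=\Gamma(P,Pa,P\|a\|^2+\tau)$ is $\Lambda$-Lipschitz on $[-1,2]$. Therefore

$$\int_0^1\mathcal D_s\omega(\tau)\,d\tau=\int_0^s\big(\omega(1+r)-\omega(1+r-s)-\omega(r)+\omega(r-s)\big)dr\le2\Lambda s^2 .$$

So we can choose $\tau_a$ with $\mathcal D_v\Gamma(w_a)\le2\Lambda s^2$. Fix a subgradient $g_a$ of $\Gamma$ at $w_a$. It satisfies $\|g_a\|\le\Lambda$.

**Steering.** Given a site $w_b$ and a vector $\xi=(\xi_1,\bar\xi)$ with $\|\xi\|\le4\Lambda$, we construct examples whose losses have total gradient $\xi$ at $w_b$.

First take $64\Lambda$ copies of the *remote* example

$$z=\big(-\tfrac12-h\cdot\bar w_b/P,\ h\big),\qquad h=\frac{\bar\xi}{64\Lambda\,\ell'(-P/2)}.$$

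Since $|\ell'(-P/2)|\ge1/2$, we have $\|h\|\le1/8$ and $\|z\|\le1$. The margin of $z$ is $-P/2$ at $w_b$, and at most $-P/4\le-\ln T$ at every site. These copies produce the last $d-1$ coordinates of $\xi$ exactly. They leave an error of at most $68\Lambda$ in the first coordinate.

Next, an *axial* example $z=(\alpha/P,0,\dots,0)$ has gradient $(\alpha\ell'(\alpha)/P,0,\dots,0)$ at every site. As $\alpha$ ranges over $[-1,1]$, the value $\alpha\ell'(\alpha)$ covers $[-1/4,1/4]$. So $\lceil272P\Lambda\rceil$ axial examples remove the error.

**A visit.** The adversary visits distinct sites in turn. At $w_b$ it first steers so that the total loss of all examples so far has gradient $-g_b$ there. This makes $w_b$ a minimizer of the off-line objective. It then presents $\Lambda$ pairs $x_b,-x_b$. Each pair has zero gradient at $w_b$, so $w_b$ is a minimizer before each pair and after the last.

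We check that the required $\xi$ has norm at most $4\Lambda$. At the first site, $\xi=-g_b$. Otherwise let $w_a$ be the previous site, where the gradient is $-g_a$, and compare the gradients of the existing examples at $w_a$ and $w_b$.

- Axial examples have the same gradient at both sites.
- Each of the $\Lambda$ pairs $\pm x_a$ changes its gradient by at most $1$.
- Every other example has margins of the same sign at both sites, of absolute value at least $\ln T$. Its gradient changes by at most $1/T$.

Hence $\|\xi\|\le\|g_a-g_b\|+\Lambda+1\le4\Lambda$. A visit takes at most $272P\Lambda+1+66\Lambda\le300P\Lambda$ trials.

**The charge.** Consider the first trial of a pair at $w_b$. Axial examples contribute nothing to $\mathcal D_v\Psi_{t-1}(w_b)$. Remote examples and probes of earlier sites contribute at most $es^2/T$ each, since $\ell''(m)\le e^{-|m|}$. The at most $2\Lambda$ probes of the current site contribute at most $s^2/16$ each. Adding the contribution of $\Gamma$ gives $\mathcal D_v\Psi_{t-1}(w_b)\le4\Lambda s^2$.

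Now $x_b\cdot v=s/2$ and $\ell(m)\le\ln2-m/2+m^2/8$. So (6) yields

$$\delta_t\ge\frac s4-\frac{s^2}{32}-2\Lambda s^2\ge\frac s4-3\Lambda s^2=\frac1{192\Lambda}.$$

Each visit therefore adds at least $1/192$ to $\sum_t\delta_t$.

**Ending the game.** The adversary makes $\min\{|\mathcal A|,\lfloor T/(600P\Lambda)\rfloor\}$ visits, using at most $T/2$ trials. It then repeats every example with the opposite label and fills the remaining trials with $x_t=0$. Since $\ell(m)+\ell(-m)\ge2\ln2$, we have $\Phi_T\ge T\ln2$, which is the total loss of $u=0$. Also $\Phi_0=0$. Equality in (5) now gives $R_T(0)\ge\sum_t\delta_t$. ∎

*Proof of Theorem 1.* (a) Put $\lambda_1=\max\{1,\lambda\}$ and $X=T/(259200\,\lambda_1\ln^2T)$. If $X<1$, the claim is trivial for small $\kappa$. Otherwise take $P=12X^{2/(d+2)}\ln T$ and $\Lambda=\lceil2\lambda_1P\rceil\le3\lambda_1P$. Lemma 2 gives $R_T(0)\ge\lfloor X^{(d-2)/(d+2)}\rfloor/192$.

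(b) Take $P=48\ln T$ and $\Lambda=3$. The first entry of the minimum in Lemma 2 is $2^{d-2}\ge T$, and the second gives the claim.

(c) Let $\rho\ge0$ be the supremum of $R_T(u)$ over all sequences and all $\|u\|\le U$. We may assume $\rho<\min\{T/80,\sqrt T\}$.

We claim that $\Gamma\le\rho$ on the ball of radius $U/2$. If not, separation gives a unit vector $n$ with $n\cdot w\le U/2$ whenever $\Gamma(w)\le\rho$. Present $x=(\ln3/U)n$ for $T'=4\lfloor T/4\rfloor\ge T/2$ trials, three quarters of them with label $1$, and use $x=0$ afterwards. Then $u=Un$ minimizes the unregularized loss over $\mathbf R^d$. The learner's loss is at least $\Phi_T=\Psi_T(w)$, where $w$ is a minimizer.

If $\Gamma(w)>\rho$, then $R_T(u)>\rho$. If $\Gamma(w)\le\rho$, then $w$ gives label $1$ probability at most $\sqrt3/(1+\sqrt3)<0.634$. In that case Pinsker's inequality gives $R_T(u)\ge2(0.116)^2T'\ge T/80>\rho$. Both cases contradict the definition of $\rho$, which proves the claim.

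By convexity, $\Gamma$ is therefore $(4\rho/U)$-Lipschitz on the ball of radius $U/4$. Apply Lemma 2 with $P=48\ln T$ and $\Lambda=\lfloor4\rho/U\rfloor+3$. Since $\Lambda\ln T\le\rho/100+3\ln T\le4\sqrt T$, we obtain

$$192\rho+1\ge\frac T{28800\,\Lambda\ln T}\ge\frac{\sqrt T}{115200}.\qquad∎$$

## 5 Regression with a General Exponential Family: Ellipsoids Suffice

We return to an arbitrary family satisfying the assumptions of Section 2. Let $K=\max_{y\in[A,B]}\mathbf E\,L(y,\zeta)$.

**Theorem 2.** *Let $c\ge216M$ and $0<\lambda\le3c$. For every sequence and every $u\in\mathbf R^d$, the ellipsoid algorithm satisfies*

$$R_T(u)\le\frac\lambda2\|u\|^2+\frac{cd}2\ln\frac{3cT^2}\lambda+K+4MTe^{-c/(216M)}.\tag{7}$$

*In particular, let $T\ge3$, $U\ge1$, $c=216M\ln T$ and $\lambda=3c/U^2$. Then for all $\|u\|\le U$,*

$$R_T(u)\le216M\ln T\,\Big(d\ln(UT)+\frac32\Big)+K+4M.$$

The proof shows that the optimal ellipsoid is expensive to move when distance is measured in units of the ellipsoid itself. This needs no curvature of the loss. We begin with two facts about averages over intervals.

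**Lemma 3.** *Let $\varphi$ be convex and twice continuously differentiable. Let $\beta=\mathbf E\,\varphi'(\zeta)$ and $\gamma=\mathbf E\,\zeta\varphi'(\zeta)\ge0$ be the partial derivatives of $H_\varphi$ at $(0,1)$. If $|a|+|b|\le1/3$, then*

$$H_\varphi(a,1+b)\ge H_\varphi(0,1)+\beta a+\gamma b+\tfrac34\gamma\,(|a|-|b|)_+^2,\tag{8}$$

$$H_\varphi(a,1+b)+\frac{9a^2}\eta\ge-\frac1\eta\ln\frac{e^{-\eta\varphi(1/3)}+e^{-\eta\varphi(-1/3)}}2 .\tag{9}$$

*Proof.* Both sides of (8) are linear in $\varphi$, and they agree when $\varphi$ is affine. On $[-2,2]$, $\varphi$ is an affine function plus a nonnegative mixture of hinges $(\theta-k)_+$. So it suffices to treat one hinge.

Let $p(z)=\mathbf E(z+\zeta)_+$. Then $p''=1/2$ on $(-1,1)$ and $p''=0$ outside. With $r=1+b$, the hinge has $H_\varphi(a,r)=r\,p((a-k)/r)$ and $\gamma=(1-k^2)_+/4$. Direct substitution gives

$$H_\varphi(a,r)-H_\varphi(0,1)-\beta a-\gamma b=r\big(p(-k+h)-p(-k)-hp'(-k)\big),\qquad h=\frac{a+kb}r .$$

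This is nonnegative, which settles the case $|k|\ge1$.

If $|k|<1$, put $j=\min\{|h|,1-|k|\}$. The expression in parentheses is at least $\frac12\int_0^j(|h|-z)\,dz\ge|h|j/4$. We have $|h|\le1/2$ and $\gamma\le\min\{1/4,(1-|k|)/2\}$, so $j\ge4\gamma|h|$. The right side is therefore at least

$$r\gamma h^2=\gamma(a+kb)^2/r\ge\tfrac34\gamma(|a|-|b|)_+^2 .$$

For (9), monotonicity gives $H_\varphi(a,1+b)\ge H_\varphi(a,2/3)$. Split the interval $[a-2/3,a+2/3]$ at $-a$. The two pieces have midpoints $\pm1/3$ and relative lengths $q_\pm=(1\pm3a)/2$. Jensen's inequality on each piece gives

$$H_\varphi(a,2/3)\ge q_+\varphi(1/3)+q_-\varphi(-1/3).$$

By concavity of the logarithm,

$$\ln\sum_\pm\tfrac12e^{-\eta\varphi(\pm1/3)}\ge-\eta\sum_\pm q_\pm\varphi(\pm1/3)-\sum_\pm q_\pm\ln(2q_\pm).$$

The last sum is at most $\sum_\pm q_\pm(2q_\pm-1)=9a^2$. ∎

Let $(w_0,C_0)$ minimize $J=J_{t-1}$. We describe any other ellipsoid $(w,C)$ by

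$$\Delta=C_0^{-1}(w-w_0),\qquad I+E=(C_0^{-1}C^2C_0^{-1})^{1/2},\qquad N=\|\Delta\|+\|E\|_F .$$

The pair $(\Delta,E)$ ranges over all vectors and all symmetric matrices $E\succ-I$. For a vector $x$, write $C_0x=\sigma n$ with $\sigma\ge0$ and $\|n\|=1$. Then

$$w\cdot x=w_0\cdot x+\sigma a,\quad\|Cx\|=\sigma(1+b),\quad\text{where } a=n\cdot\Delta,\ \ b=\|(I+E)n\|-1.\tag{10}$$

Note that $b\ge n^\top En$ and $|b|\le\|En\|$. In particular $|a|+|b|\le N$.

**Lemma 4.** $\;J(w,C)-J(w_0,C_0)\ge\dfrac c{12}\,N\min\{N,1/3\}$.

*Proof.* The quadratic term in (3) is itself a sum of interval averages: take the loss $\lambda\theta^2/2$ on each of the $d$ coordinate vectors. So by (10),

$$J=\sum_iH_{\varphi_i}(a_i,1+b_i)-c\ln\det(I+E)+\text{constant},$$

where the $\varphi_i$ are smooth and convex and $(a_i,b_i)$ is formed from a unit vector $n_i$. This is a convex function of $(\Delta,E)$, minimized at $(0,0)$. Its gradient vanishes there, which means

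$$\sum_i\beta_in_i=0,\qquad\sum_i\gamma_in_in_i^\top=cI.\tag{11}$$

It follows that

$$\sum_i\beta_ia_i=0,\quad\sum_i\gamma_ib_i\ge c\operatorname{tr}E,\quad\sum_i\gamma_ia_i^2=c\|\Delta\|^2,\quad\sum_i\gamma_ib_i^2\le c\|E\|_F^2 .$$

Put $Q=(\|\Delta\|-\|E\|_F)_+$. The triangle inequality in the $\gamma$-weighted Euclidean norm gives $\sum_i\gamma_i(|a_i|-|b_i|)_+^2\ge cQ^2$.

Suppose $N\le1/3$. Sum (8) over $i$, and apply $z-\ln(1+z)\ge3z^2/8$, valid for $|z|\le1/3$, to the eigenvalues of $E$. This gives

$$J(w,C)-J(w_0,C_0)\ge c\big(\operatorname{tr}E-\ln\det(I+E)\big)+\tfrac34cQ^2\ge c\big(\tfrac38\|E\|_F^2+\tfrac34Q^2\big).$$

Since $N\le Q+2\|E\|_F$, the Cauchy–Schwarz inequality bounds the right side below by $cN^2/12$.

If $N>1/3$, apply this bound to $(\Delta,E)/(3N)$. Convexity then gives the lower bound $3N\cdot c/108=cN/36$. ∎

*Proof of Theorem 2.* Fix a trial $t$ and keep the notation above, with $x=x_t$ in (10). For $y\in\{A,B\}$ put

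$$\varphi_y(\theta)=L(y,\ w_0\cdot x_t+\sigma\theta),\qquad\pi_y=\frac{e^{-\eta\varphi_y(1/3)}+e^{-\eta\varphi_y(-1/3)}}2,\qquad\epsilon=e^{-c/(216M)}.$$

By definition,

$$\Phi_t(y)-\Phi_{t-1}=\min_{w,C}\big(J(w,C)-J(w_0,C_0)+H_{\varphi_y}(a,1+b)\big).\tag{12}$$

If $N\le1/3$, then $cN^2/12\ge18Ma^2=9a^2/\eta$. By Lemma 4 and (9), the expression being minimized is at least $-\eta^{-1}\ln\pi_y$. If $N>1/3$, then Lemma 4 and $L\ge0$ show that it is at least $c/108=-\eta^{-1}\ln\epsilon$. Hence

$$e^{-\eta(\Phi_t(y)-\Phi_{t-1})}\le\pi_y+\epsilon\qquad(y=A,B).$$

By Lemma 1, $S$ contains $(\pi_A,\pi_B)$, $(1,0)$ and $(0,1)$. It therefore contains their convex combination $(\pi_A+\epsilon,\pi_B+\epsilon)/(1+2\epsilon)$. Using the corresponding $\theta$ in the definition of $\delta_t$, we get

$$\delta_t\le\eta^{-1}\ln(1+2\epsilon)\le4M\epsilon.$$

It remains to bound $\Phi_T-\Phi_0$. Evaluate $J_T$ at $w=(1-1/T)u$ and $C=I/T$. Joint convexity and monotonicity of interval averages, together with $L\ge0$, show that the $s$-th summand of (3) is at most $L(y_s,u\cdot x_s)+K/T$. Therefore

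$$\Phi_T\le\sum_{s=1}^TL(y_s,u\cdot x_s)+K+\frac\lambda2\|u\|^2+\frac{\lambda d}{6T^2}+cd\ln T.$$

The minimum of $J_0$ is at $w=0$, $C^2=(3c/\lambda)I$, so $\Phi_0=\frac{cd}2-\frac{cd}2\ln\frac{3c}\lambda$. Since $\lambda\le3c$, we have $\lambda d/(6T^2)\le cd/2$. Substituting into (5) proves (7), and the second bound is a special case. ∎

### 5.1 Regression with a Bernoulli

For logistic regression $M=1/2$ and $K<1$, so Theorem 2 gives the first bound in (2). The second comes from the fact that the loss is 1-Lipschitz.

Take any $c\ge108$ and $\lambda=3888/c$. The quadratic term of (3) contributes $\lambda C_0^2/3$ to the second sum in (11), so $\sigma\le\sqrt{3c/\lambda}=c/36$. In (12), an ellipsoid with $N>1/3$ lowers the last term by at most $\sigma N$ compared with $(w_0,C_0)$, and raises $J$ by at least $cN/36$. The minimum is therefore attained with $N\le1/3$. We may then take $\epsilon=0$ in the proof, so that $\delta_t\le0$. This gives, for all $T$ and $u$ simultaneously,

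$$R_T(u)\le\frac{1944\,\|u\|^2}c+cd\ln\frac{cT}{36}+1 .$$

The choice $c=108$ needs neither $T$ nor $U$ and yields $O(\|u\|^2+d\ln T)$. This is the individual-sequence counterpart of the rate in [14]. For $U\ge1$ and $T\ge3$, the choice $c=108+U/\sqrt D$ yields $O(D+U\sqrt D)$ and completes (2). When $d$ and $U$ are of order $\ln T$, the regret is thus $O(\ln^2T)$, whereas Theorem 1(c) gives $\Omega(\sqrt T)$ for every point algorithm.

For the running time, it suffices to compute $\Phi_t(0)$ and $\Phi_t(1)$ to within $1/T$, which adds at most $2$ to the regret. Since $|\ell'|\le1$ and $\ell''\le1/4$, the conditions (11) place every minimizer in the convex set

$$\|w\|\le T/\lambda,\qquad\sqrt{12c/(4\lambda+T)}\,I\preceq C\preceq\sqrt{3c/\lambda}\,I.$$

For our parameter choices, the diameter of this set and the Lipschitz constant of $J_t$ on it are polynomial in $d$, $U$ and $T$. A deterministic cutting-plane method therefore needs $\mathrm{poly}(d,\ln(UT))$ evaluations of $J_t$ and its gradient. Each takes $O(td^2+d^3)$ operations, counting an evaluation of $G$ or its antiderivative as one. The total is $T^2\,\mathrm{poly}(d,\ln(UT))$.

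### 5.2 Regression with a Poisson

For counts in $[0,B]$ with $B\ge1$, we have $G(\theta)=e^\theta$ and $F''(\mu)=1/\mu$. Hence $M=B/2$ and $K\le\sinh1+B\ln B$. Theorem 2 gives

$$R_T(u)=O\big(Bd\ln T\ln(UT)+B\ln B\big)\qquad(\|u\|\le U).$$

Over the comparison ball, the curvature of this loss varies between $e^{-U}$ and $e^U$. Neither quantity enters the bound.
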